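# On the Complexity of the k-means Method for Almost Equilateral Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `k-means` method halts at once when all pairwise distances are equal, yet Arthur and Vassilvitskii showed that it can take superpolynomial time when the distances agree to within a factor of about $\sqrt2$. We locate the transition between these behaviors. If the distances among $n$ points agree to within a factor $1+\delta$, the method stops after $n\cdot2^{O(\delta^2n^2)}$ iterations, for any number of clusters and in any dimension. For $C/n\le\delta\le1/\sqrt n$, with $C$ a constant, we give a construction that matches the exponent up to a factor $(\log\delta n)^{1/2+o(1)}$. Superpolynomial running time therefore begins at $\delta=(\log n)^{1/2+o(1)}/n$, and exponential running time begins at $\delta=n^{-1/2+o(1)}$.

## 1 Introduction

Lloyd's `k-means` method [11] clusters a point set by alternately sending each point to its nearest center and moving each center to the mean of its points. Several analyses of its running time involve the *spread* of the input, the largest pairwise distance divided by the smallest. Arthur and Vassilvitskii [2] proved that a spread close to $\sqrt2$ does not prevent a superpolynomial number of iterations.

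Spread $1$ certainly does prevent it. Every partition of the vertices of a regular simplex is stable, because each point pulls its own center slightly toward itself. This suggests a question: *how nearly equal must the distances be before `k-means` is forced to be fast?* Almost equilateral inputs are not exotic, since they arise whenever high-dimensional noise dominates the data.

**Related Work** Har-Peled and Sadri [9] bounded the running time on the line by a polynomial in $n$ and the spread, and conjectured such a bound in general. Arthur and Vassilvitskii [2] refuted this. They built an instance needing $2^{\Omega(\sqrt n)}$ iterations, and lowered its spread to $\sqrt2+\epsilon$ by splitting every point into two along a new axis. Vattani [15] later obtained $2^{\Omega(n)}$ iterations in the plane, along with low-spread examples in three dimensions.

We know of no stated worst-case bounds for spread below $\sqrt2$, although one follows easily from these papers. Splitting each point of Vattani's instance into a regular simplex with about $1/\delta$ vertices gives spread $1+O(\delta)$ and $2^{\Omega(\delta n)}$ iterations.

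In the other direction, Silva-Sánchez and Lederman [14] and Lederman et al. [10] showed that almost every partition of a very noisy, high-dimensional Gaussian mixture is a fixed point. Our Lemma 4.1 is a deterministic form of the self-influence effect they identify. Their results concern the regime in which nothing moves.

Our lower bound passes through symmetric threshold networks. Haken and Luby [8] and Goles and Martínez [7] gave such networks with exponentially long runs, and Orponen [12] used a counter of this kind to drive other computations. We borrow that idea, as well as the idea from [2] of restarting a process when it signals that it has finished.

**Our Results** Let $T(n,\delta)$ be the worst-case number of iterations on at most $n$ points of spread at most $1+\delta$, and let $\lambda(x)=\sqrt{\log x\,\log\log x}$. We prove that, for an absolute constant $C$ and all $C/n\le\delta\le1$,
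$$\max\left\{\lfloor n/4\rfloor,\;2^{\Omega(\min\{n,\;\delta^2n^2/\lambda(\delta n)\})}\right\}\;\le\;T(n,\delta)\;\le\;n\cdot2^{O(\delta^2n^2)}.$$
Thus the exponent is essentially the *square* of the one obtained by splitting points. The upper bound holds for every $k$, and the lower bound needs only $k=2$. We obtain the following picture.

| $\delta$ | Worst-case number of iterations |
|---|---|
| less than $2/(3n)$ | $1$ |
| $C/n$, for any large constant $C$ | $\Theta(n)$ |
| $O(\sqrt{\log n}/n)$ | polynomial |
| $\sqrt{\log n}\,(\log\log n)^{1/3}/n$ | superpolynomial |
| $o(1/\sqrt n)$ | $2^{o(n)}$ |
| $(\log n)^{1/3}/\sqrt n$ | $2^{\Omega(n)}$ |

Splitting spends $1/\delta$ points on each moving part, so that their offsets cancel. We instead arrange for the offsets of *different* parts to cancel. This requires a slow process that stays inside an error-correcting code at every step, and building one is the main work of the paper.

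Section 3 contains the lower bounds, including a version for randomly chosen initial centers. Section 4 proves the upper bound, and Section 5 describes what remains open.

## 2 Preliminaries

The input consists of distinct points $x_1,\dots,x_n$ in a Euclidean space and $k$ initial centers. An *iteration* assigns each point to a nearest center, deletes empty clusters, and moves the center of each cluster $C$ to its mean $c(C)$. The method stops when no center moves, and we count the iterations before that one.

For $0<\delta\le1$, the maximum defining $T(n,\delta)$ ranges over all dimensions, all $k$, all initial centers and all ways of breaking ties. We write $T_2(n,\delta)$ for the maximum with $k=2$. No ties occur in the iterations counted by our lower bounds.

Logarithms are to base 2, and $1_S$ is the indicator vector of $S$. A *simplex of size* $r\ge2$ is a set of $r$ unit vectors with pairwise inner products $-1/(r-1)$. These vectors sum to zero.

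A family of sets *shatters* $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. We use two classical facts.

* **Sauer–Shelah lemma** [13]. A family of subsets of an $r$-element set that shatters no set of size greater than $d$ has at most $\sum_{i\le d}\binom ri$ members.
* **Weil–Carlitz–Uchiyama bound** [4]. Let $d=2^t$ and let $\mathrm{Tr}:\mathbb F_d\to\mathbb F_2$ be the trace. If $\alpha,\beta\in\mathbb F_d$ are not both zero, then $\left|\sum_{x\in\mathbb F_d}(-1)^{\mathrm{Tr}(\alpha x^3+\beta x)}\right|\le2\sqrt d$.

## 3 Lower Bounds

We first give the main construction. We then adapt it to random initial centers, and finish with a small example for spread $1+O(1/n)$.

### 3.1 $2^{\tilde\Omega(\delta^2n^2)}$ Construction

**Theorem 3.1.** *There are constants $c,C>0$ such that, whenever $C/n\le\delta\le1$,*
$$T_2(n,\delta)\ge2^{c\min\{n,\;\delta^2n^2/\lambda(\delta n)\}}.$$

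**Corollary 3.2.** *`k-means` can take superpolynomially many iterations at spread $1+\sqrt{\log n}\,(\log\log n)^{1/3}/n$, and $2^{\Omega(n)}$ iterations at spread $1+(\log n)^{1/3}/\sqrt n$.*

The proof has three parts. We reduce the theorem to a statement about threshold networks, construct a code from nearly orthogonal vectors, and build a counter that never leaves this code.

**Definition 3.1.** *A* network *is a polynomial $\Phi(x)=\frac12x^TWx+h^Tx$ with $W$ symmetric and positive definite. Its variables, called* spins*, are either on ($1$) or off ($0$). The* field *on spin $i$ is $(Wx+h)_i$.*

*A* run *of length $T$ is a sequence of states $x(0)=0,x(1),\dots,x(T)$ in which consecutive states differ. For each $t<T$, every field at $x(t)$ must be nonzero, and the spins that are on in $x(t+1)$ must be those with positive field.*

**Definition 3.2.** *A* $\mu$-tagging *of a run gives each spin one or more unit vectors, called* tags*, so that:*

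1. *any two tags have inner product at most $\mu$ in absolute value, and*
2. *in every state of the run, the tags of the spins that are on sum to zero.*

*Its* size *is the total number of tags.*

**Lemma 3.3.** *Suppose a run of length $T$ has a $\mu$-tagging of size $s$, where $1/s\le\mu\le1/4$. Then $T_2(4s,4\mu)\ge T$.*

*Proof.* We first remove $h$. Write $\sigma_i=2x_i-1$, and add a spin $0$ that is always off, so that $\sigma_0=-1$. Let $g=W\mathbf 1+2h$ and
$$W'=\begin{pmatrix}D&-g^T\\-g&W\end{pmatrix}.$$
For $i\ne0$ we have $(W'\sigma)_i=2(Wx+h)_i$. For large $D$, the matrix $W'$ is positive definite and $(W'\sigma)_0<0$ in every state. Hence $\sigma(t+1)=\mathrm{sign}(W'\sigma(t))$. Choose linearly independent vectors $q_i$ with Gram matrix $W'$.

Next we tag spin $0$. Let $b$ be the mean of the $s$ given tags. Each of them satisfies $|\langle a,b\rangle|\le1/s+\mu\le2\mu$, and so $\|b\|^2\le2\mu$. Give spin $0$ the tags $-b+\sqrt{1-\|b\|^2}\,y$, where $y$ ranges over a simplex of size $s$ in new coordinates. All inner products between tags now lie in $[-2\mu,2\mu]$, and the $2s$ tags sum to zero. Therefore, at every time, the tags of the spins that are off also sum to zero.

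Let $n_i$ be the number of tags of spin $i$. For each such tag $a$, create the two data points
$$P_a=(a,\;0,\;\epsilon q_i/n_i),\qquad Q_a=(0,\;a,\;-\epsilon q_i/n_i).$$
At $\epsilon=0$ all squared distances lie in $[2-4\mu,2+4\mu]$. Since $\frac{1+2\mu}{1-2\mu}<(1+4\mu)^2$, the spread is below $1+4\mu$ for small $\epsilon>0$.

A state determines a partition. The cluster $C^+$ holds the points $P_a$ of the spins that are on and the points $Q_a$ of the spins that are off, and $C^-$ holds the rest. Along the run the tags cancel, so
$$c(C^\pm)=\pm\frac{\epsilon}{2s}\Big(0,\;0,\;\sum_i\sigma_iq_i\Big).$$
If $a$ is a tag of spin $i$, the next iteration sends $P_a$ to $C^+$ or $C^-$ according to the sign of $(W'\sigma)_i$, and sends $Q_a$ to the other cluster. Thus `k-means`, started from the centers of $x(0)$, follows the run. The centers move at each step because the $q_i$ are independent. □

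We now construct the code. Its vectors come from Gold sequences [6], and we count their subset sums as in coin-weighing problems [5]. That count alone would give $\log N$ in place of $\lambda(N)$. The saving comes from divisibility in the Walsh–Hadamard matrix.

**Lemma 3.4.** *For every sufficiently large $N$ there are at most $192N$ vectors in $\{\pm1/\sqrt d\}^d$, for some $d$, partitioned into sets $I,Z^1,Z^2,Z^3$ with $|I|=N$, such that:*

1. *their pairwise inner products are $O(\sqrt{\lambda(N)/N})$ in absolute value, and*
2. *for every $Y\subseteq I$ and every $p\in\{1,2,3\}$, there is $Y'\subseteq Z^p$ such that $Y\cup Y'$ sums to zero.*

*Proof.* For an integer $t$, put $d=2^t$, $r=\lceil\sqrt{t\ln t}\rceil$, $L=400r$ and $D=Ld$. Take the least $t$ with $D\ge64N$. For large $N$ we have $D\le192N$, $L\le d$ and $L=O(\lambda(N))$.

Consider the $D$ vectors $\big((-1)^{\mathrm{Tr}(\alpha x^3+\beta x)}\big)_{x\in\mathbb F_d}$, where $\alpha$ takes $L$ fixed values and $\beta$ is arbitrary. We will divide them by $\sqrt d$ at the end. Their inner products will then be at most $2/\sqrt d=2\sqrt{L/D}$ in absolute value, which gives property 1.

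We claim that every set $A$ of these vectors has at least $2^{|A|-D/100}$ subsets with a common sum.

For fixed $\alpha$, the $d$ vectors are the columns of $H^{\otimes t}$, up to reordering rows and columns and negating rows, where
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&-1\end{pmatrix}\begin{pmatrix}1&0\\0&2\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
So $H^{\otimes t}$ is equivalent over $\mathbb Z$ to a diagonal matrix in which $2^i$ occurs $\binom ti$ times. Let $h=\lfloor t/2\rfloor-r$ and $Q=2^h$. Modulo $Q$, the integer combinations of these $d$ vectors take $2^E$ values, where by Hoeffding's inequality
$$E=\sum_{i<h}(h-i)\binom ti\le t\,d\,e^{-2r^2/t}\le d/t.$$
The subset sums of $A$ therefore lie in at most $2^{D/t}$ classes modulo $Q$.

The sum of a uniformly random subset of $A$ has expected squared distance $|A|d/4\le Ld^2/4$ from its mean. At least half of the subsets thus have their sums in one ball of radius $\rho=d\sqrt L$. Place a cube of side $Q$ around each point of a fixed class in this ball. These cubes have disjoint interiors and lie in a ball of radius $2\rho$, whose volume is at most $(2\rho\sqrt{2\pi e/d})^d$. So the class has at most $(12\sqrt L\,2^r)^d\le2^{2rd}=2^{D/200}$ points in the ball. The claim follows because $1+D/t+D/200\le D/100$ for large $t$.

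Let $A_0$ be the set of all $D$ vectors. For $p=1,2,3$ we choose $A_p\subseteq A_{p-1}$ as follows. Since $|A_{p-1}|\ge D/16$, the claim gives a family $\mathcal F_p$ of at least $2^{0.84|A_{p-1}|}$ subsets of $A_{p-1}$ with a common sum. We have $\sum_{i\le m/4}\binom mi\le2^{0.82m}$ for all $m$. By the Sauer–Shelah lemma, $\mathcal F_p$ shatters a set $A_p$ with $|A_p|\ge|A_{p-1}|/4$. Put $Z^p=A_{p-1}\setminus A_p$.

Set $O_3=\emptyset$. For $p=3,2,1$, choose $O_{p-1}\in\mathcal F_p$ with $O_{p-1}\cap A_p=O_p$. Then $O_0\cap A_p=O_p$ for all $p$.

Given $Y\subseteq A_3$ and $p$, choose $F\in\mathcal F_p$ with $F\cap A_p=O_p\cup Y$. The symmetric difference of $F$ and $O_{p-1}$ consists of $Y$ and a subset of $Z^p$. The two sets have equal sums, so their symmetric difference sums to zero once the vectors in $O_0$ are negated. Negate those vectors, let $I$ be any $N$ elements of $A_3$, and discard the rest of $A_3$. □

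We think of $I$ as data and of $Z^1,Z^2,Z^3$ as three alternative registers of check bits. Whenever the data changes, the check bits must change in the same step, and Lemma 3.4 gives no efficient way to compute them. However, the low bits of a counter run through all strings anyway. A block of high bits can wait until the low bits display the check bits it needs, and then copy them.

**Lemma 3.5.** *For every sufficiently large $S$ and every $0<\mu\le1/4$, some run of length at least $2^{S/2}$ has a $\mu$-tagging of size $s$, where $s\ge1/\mu$ and $s=O\big(S+\sqrt{S\lambda(S)}/\mu\big)$.*

*Proof.* We describe a counter, implement it as a network, and then tag the network.

*The counter.* From lowest to highest, the bits are arranged as
$$B_0,\;f_1,\;B_1,\;f_2,\;B_2,\;\dots,\;f_J,\;B_J.$$
Each $f_j$ is a single *flag*, and $B_j$ is a *block* of $R_j$ bits. Write $S_j=R_0+\dots+R_j$. We take $R_0$ to be a large constant, $R_j=\lfloor S_{j-1}/600\rfloor$, and $J$ maximal with $S_J\le S$. Then the $S_j$ grow geometrically, $S_J\ge S/2$, and $J=O(\log S)$.

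For each $j\ge1$, take a code $I_j,Z_j^1,Z_j^2,Z_j^3$ from Lemma 3.4 with $N=3R_j$. Let $\beta$ denote the contents of $B_j$. Designate disjoint groups of bits in $B_0\cup\dots\cup B_{j-1}$ to be read as strings $e,\beta'\in\{0,1\}^{R_j}$ and as subsets $\zeta^p\subseteq Z_j^p$ for $p=1,2,3$. This takes at most $578R_j\le S_{j-1}$ bits. Regard
$$y^1=(\beta+e,\beta,\beta),\qquad y^2=(\beta+e,\beta+e,\beta),\qquad y^3=(\beta',\beta',\beta')$$
as coefficient vectors on $I_j$, and consider the equations
$$f_j=1,\qquad\sum_le_l=1,\qquad\beta'_l=\beta_l+e_l-\sum_{l'>l}e_{l'}\quad\text{for all }l,$$
$$\sum_{a\in I_j}y^p_a\,a+\sum_{a\in\zeta^p}a=0\quad\text{for }p=1,2,3.$$
The first line says that the flag is set, that $e$ marks the lowest zero of $\beta$, and that $\beta'$ is the binary successor of $\beta$. By Lemma 3.4, when $f_j=1$, some setting of the lower blocks solves the system exactly when $\beta$ is not all ones.

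After scaling, these are linear equations in the bits with integer coefficients. Adding them with rapidly growing multipliers gives an integer affine function $\ell_j$ of the bits that vanishes exactly when all of them hold. Put $\ell_0=0$.

Each bit $i$ has a guard index $j(i)$ and a set $P_i$ of prerequisites:

* If $i\in B_j$ with $j\ge1$, then $j(i)=j$ and $P_i$ consists of the lower bits of $B_j$.
* If $i$ is a flag or lies in $B_0$, then $j(i)=0$ and $P_i$ consists of all lower bits.

Bit $i$ is *ready* if it is $0$, all bits in $P_i$ are $1$, and $\ell_{j(i)}=0$. For $j\ge1$, the block $B_j$ has exactly one ready bit if $\ell_j=0$, and none otherwise. A *move* sets the highest ready bit to $1$ and clears every lower bit. The counter starts from all zeros and halts when no bit is ready.

We show by induction that the counter truncated after $B_j$ displays every setting of $B_0\cup\dots\cup B_j$ and halts at all ones. For $j=0$ it is an ordinary binary counter.

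For $j\ge1$, suppose $B_j$ holds $\beta$ and all lower bits are $0$. No bit of $B_j$ is ready while $f_j=0$, and $f_j$ is not ready until everything below it is $1$. So the lower counter makes a complete run, after which $f_j$ is set and the lower counter restarts. If $\beta$ is not all ones, this second run reaches a setting with $\ell_j=0$. Then $\beta$ is incremented and all lower bits are cleared. If $\beta$ is all ones, the second run finishes and the counter halts. This completes the induction, and shows that the full counter makes at least $2^{S_J}-1$ moves.

*The network.* Bit $i$ is represented by three spins $u_i,v_i,w_i$, all equal to that bit between moves. For $j\ge1$, identify the $3R_j$ spins $(u,v,w)$ of $B_j$ with $I_j$, and add one spin for each element of $Z_j^1\cup Z_j^2\cup Z_j^3$. Appendix A constructs a network on these spins and $2(J+1)$ others that performs each move in four steps. During a move, the spins $(I_j;Z_j^1,Z_j^2,Z_j^3)$ behave as follows.

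1. If $\ell_j\ne0$ at the start of the move, they do not change.
2. If $\ell_j=0$, they are unchanged by the first step. The next three steps take them to $(y^1;\zeta^1,0,0)$, then $(y^2;0,\zeta^2,0)$, then $(y^3;0,0,\zeta^3)$.
3. As an exception to both rules, if a bit above $B_j$ is ready, the fourth step turns them all off.

Thus, for every $j\ge1$ and at every time, the vectors of code $j$ whose spins are on sum to zero. The run has length at least $4(2^{S_J}-1)\ge2^{S/2}$.

*The tags.* Place the codes in mutually orthogonal spaces. Let $\mu_j=O(\sqrt{\lambda(R_j)/R_j})$ be the bound on inner products in code $j$, and let $r_j=\lceil\mu_j/\mu\rceil$. A spin with vector $a$ in code $j$ receives the $r_j$ tags
$$a/\sqrt{r_j}+\sqrt{1-1/r_j}\;y,$$
where $y$ ranges over a simplex of size $r_j$ in coordinates private to that spin. If $r_j=1$, its only tag is $a$. These tags are orthonormal and sum to $\sqrt{r_j}\,a$. Tags of different spins in code $j$ have inner product at most $\mu_j/r_j\le\mu$ in absolute value.

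Each of the $O(\log S)$ remaining spins receives a private simplex of size $\lceil1/\mu\rceil+1$. The result is a $\mu$-tagging. Its size is at least $1/\mu$ and at most
$$\sum_{j\ge1}576R_j\left(1+\frac{\mu_j}{\mu}\right)+O\left(\frac{\log S}{\mu}\right)=O\left(S+\frac{\sqrt{S\lambda(S)}}{\mu}\right).\qquad\square$$

*Proof of Theorem 3.1.* Let $m=\delta n$, $\mu=\delta/4$ and $S=c'\min\{n,m^2/\lambda(m)\}$, where $c'<1$. Since $\lambda(S)\le\lambda(m^2)\le2\lambda(m)$, Lemma 3.5 gives $s=O(\sqrt{c'}\,n)$. Fix $c'$ so that $16s\le n$, and then fix $C$ so that $m\ge C$ makes $S$ large enough for that lemma. Lemma 3.3 now gives $T_2(n,\delta)\ge2^{S/2}$. □

### 3.2 Random Initial Centers

Arthur and Vassilvitskii also showed that their lower bound survives random seeding. Ours does so with constant probability, at no cost in spread.

**Proposition 3.6.** *Under the hypotheses of Theorem 3.1, there is a set of at most $n$ points with spread at most $1+\delta$ on which the same lower bound holds with probability greater than $1/4$, when the two initial centers are chosen uniformly from the data.*

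*Proof.* Start from the $4s$ points of Lemma 3.3. Let $r=6s$ and $\theta=1/\sqrt{r-1}$, and choose $q$ with $\langle q,q_i\rangle=-1$ for all $i$. In new, mutually orthogonal coordinates, take two simplices $\{y_l^+\}$ and $\{y_l^-\}$ of size $r$ and a unit vector $u$. Add the $2r$ points
$$F_l^\pm=y_l^\pm\pm\theta u\pm(0,0,\epsilon'q).$$
There are now $16s\le n$ points. At $\epsilon=\epsilon'=0$ the new squared distances lie in $[2,2+4\theta^2]$. Since $\theta^2\le\mu$, the spread bound is unchanged.

With probability at least $2(6/16)^2>1/4$, the seeds are some $F^+_l$ and some $F^-_{l'}$. These have equal norms, so each point is assigned according to the sign of its inner product with $F^+_l-F^-_{l'}$. This product is at least $\theta^2$ for each point $F^+$, at most $-\theta^2$ for each point $F^-$, negative for each $P_a$, and positive for each $Q_a$. The old points are therefore partitioned as in the state $x(0)=0$.

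From then on the two centers are
$$\pm\frac1{2s+r}\Big(r\theta u+\big(0,\;0,\;\epsilon\textstyle\sum_i\sigma_iq_i+r\epsilon'q\big)\Big).$$
For small $\epsilon$ and much smaller $\epsilon'$, the new points stay in place and the old points follow the run. □

### 3.3 Spread $1+O(1/n)$

The factor $n$ in our upper bound cannot be removed. To show this, we use a chain reaction in the spirit of the linear lower bound in [9].

**Proposition 3.7.** *For $N\ge6$, we have $T_2(4N,6/N)\ge N$.*

*Proof.* Set $S_{-1}=\sqrt N$ and $S_0=2\sqrt N$. For $1\le i\le N$, let $q_i=1/(S_{i-1}+S_{i-2})$ and $S_i=S_{i-1}+2q_i$. For $N<i\le2N$, let $q_i=(S_0+q_1+\dots+q_N)/N$. All of these numbers $q_i$ lie in $(0,\frac7{3\sqrt N}]$.

Take the points $P_i=(e_i,0,q_i)$ and $Q_i=(0,e_i,-q_i)$, where the $e_i$ are orthonormal. Their squared distances lie in $[2,2+22/N]$, so the spread is at most $1+6/N$.

Encode partitions by signs $\sigma_i$ as in Lemma 3.3. The two centers have equal norms, and an iteration replaces $\sigma_i$ by the sign of $\sigma_i+2q_i\sum_j\sigma_jq_j$. Suppose the negative signs are exactly those with $t<i\le N$. Then $\sum_j\sigma_jq_j=S_t$. Positive signs stay positive. A negative sign flips exactly when $2S_t>S_{i-1}+S_{i-2}$, that is, when $i=t+1$. Starting from $t=0$ gives $N$ iterations. □

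## 4 Upper Bounds

As in [2], we follow the potential $\phi=\sum_C\sum_{x\in C}\|x-c(C)\|^2$. A single iteration may make very little progress. We show, however, that only $2^{O(\delta^2n^2)}$ partitions can be visited while the centers stay nearly still.

Scale the data to have diameter $\sqrt2$. For $i\ne j$ write $\|x_i-x_j\|^2=2(1-E_{ij})$, and set $E_{ii}=0$. Then $0\le E_{ij}\le2\delta$. Whenever $\sum_iw_i=0$,
$$\Big\|\sum_iw_ix_i\Big\|^2=-\frac12\sum_{i,j}w_iw_j\|x_i-x_j\|^2=\|w\|^2+w^TEw.\tag{1}$$

**Lemma 4.1.** *If a point moves from cluster $C$ to cluster $C'$ in any iteration after the first, then $1/|C|+1/|C'|\le6\delta$, with sizes measured before the move.*

*Proof.* Apply (1) to $w=e_i-1_A/|A|$. Here $\|w\|^2$ equals $1-1/|A|$ if $i\in A$ and $1+1/|A|$ otherwise, while $-4\delta\le w^TEw\le2\delta$. A move therefore requires $1+1/|C'|-4\delta\le1-1/|C|+2\delta$. □

Put $\kappa=6\delta$ and $M=\kappa n$. Since $1/|C|+1/|C'|\ge4/n$, nothing moves after the first iteration if $\delta<2/(3n)$. We may thus assume $M\ge4$.

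Translate the mean of the data to the origin, and let $X$ be the matrix with rows $x_i$. By (1), we have $XX^T=\Pi(I+E)\Pi$, where $\Pi=I-\mathbf1\mathbf1^T/n$. Hence
$$XX^T=I-K,\qquad\text{where }|K_{ij}|\le1/n+4\delta\le\kappa.\tag{2}$$

The next lemma combines a Frobenius-norm bound on rank, as in [1], with the random-sign argument used for margin classifiers [3]. Its exponent is linear in $p$, which will make our bound independent of $k$.

**Lemma 4.2.** *Let $\beta\ge1$ and $0<p\le1$, and let $B$ be an $n\times n$ matrix with $|B_{ij}|\le\beta/n$. At most $e^{12\beta^2p}$ sets $S\subseteq\{1,\dots,n\}$ satisfy both $|S|\le pn$ and $\|1_S-B1_S\|\le\frac1{16\beta}$.*

*Proof.* Call this family $\mathcal F$. We first find a few coordinates that distinguish its members.

The squared singular values of $B$ sum to at most $\beta^2$. So $B=B_1+B_2$, where $B_1$ has rank $r\le4\beta^2$ and $\|B_2\|\le1/2$. For $S\in\mathcal F$, the vector $1_S$ is then within $\frac1{8\beta}$ of the $r$-dimensional space $V=(I-B_2)^{-1}\,\mathrm{range}(B_1)$.

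In a matrix whose columns form a basis of $V$, choose a set $U$ of $r$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $\|v\|_\infty\le\sqrt r\,\|v_U\|$ for all $v\in V$.

Suppose $S,S'\in\mathcal F$ agree on $U$. Write $1_S-1_{S'}=v+\eta$ with $v\in V$ and $\|\eta\|\le\frac1{4\beta}$. Then $v_U=-\eta_U$, so $\|1_S-1_{S'}\|_\infty\le\frac{\sqrt r+1}{4\beta}<1$. Hence $S=S'$.

Next, suppose $\mathcal F$ shatters a set $J$ of size $d$. Choose independent uniform signs $\sigma_i$ for $i\in J$, and then $S\in\mathcal F$ with $S\cap J=\{i:\sigma_i=1\}$. Put $Z_j=\sum_{i\in J}\sigma_iB_{ij}$, so that $\mathbb E Z_j^4\le3d^2(\beta/n)^4$. By the inequalities of Hölder and Jensen,
$$\frac d2=\mathbb E\sum_{i\in J}\sigma_i1_S(i)\le\frac d{16}+\mathbb E\sum_{j\in S}Z_j\le\frac d{16}+(pn)^{3/4}\Big(\sum_j\mathbb EZ_j^4\Big)^{1/4}\le\frac d{16}+3^{1/4}p^{3/4}\beta\sqrt d.$$
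It follows that $d\le d_0$, where $d_0=10\beta^2p^{3/2}$.

Applying the Sauer–Shelah lemma on $U$, and using $\sqrt p\,\ln(1/p)\le2/e$, we get
$$|\mathcal F|\le\sum_{i\le d_0}\binom ri\le p^{-d_0}(1+p)^r\le\exp\big(10\beta^2p^{3/2}\ln(1/p)+4\beta^2p\big)\le e^{12\beta^2p}.\qquad\square$$

**Theorem 4.3.** *For all $n$ and $0<\delta\le1$, we have $T(n,\delta)\le n\cdot2^{O(\delta^2n^2)}$.*

*Proof.* Consider an execution with $T$ iterations. Let $C_a(t)$, $c_a(t)$ and $\phi_t$ denote the clusters, centers and potential after iteration $t$. Reassigning points does not increase their cost, and moving a center from $z$ to $c(C)$ saves exactly $|C|\,\|c(C)-z\|^2$. Therefore
$$\phi_t-\phi_{t+1}\ge\sum_a|C_a(t+1)|\,\|c_a(t+1)-c_a(t)\|^2.\tag{3}$$
In particular, the $T$ partitions are distinct.

We also have $\phi=\sum_i\|x_i\|^2-\sum_C|C|\,\|c(C)\|^2$. By (2), each term $|C|\,\|c(C)\|^2$ is within $\kappa|C|$ of $1$. The number of clusters never grows, so $\phi_1-\phi_T\le2M$.

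Call a cluster *large* if it has at least $1/\kappa$ points. There are at most $M$ large clusters. By Lemma 4.1, a cluster that is not large never changes again. Set
$$L=\lceil e^{217M^2}\rceil,\qquad\gamma=\frac1{4608\,M^4nL},$$
and cut the execution into $\lfloor(T-1)/L\rfloor$ consecutive windows of the form $[t_0,t_0+L]$. In at most $M$ windows does a cluster cease to be large. We claim that $\phi$ drops by more than $\gamma$ in every other window.

Suppose it does not, and fix a large cluster $a$. By (3) and the Cauchy–Schwarz inequality, $\|c_a(t)-c_a(t_0)\|^2\le L\kappa\gamma$ throughout the window.

By (2), every cluster satisfies $(I-K)1_C=|C|\,Xc(C)$. So the entries of $g=Xc_a(t_0)$ are at most $2\kappa$ in absolute value, and those of $B=K+g\mathbf1^T$ are at most $3M/n$. Moreover $\|X\|^2\le1+M\le2M$. For $C=C_a(t)$ we obtain
$$\|1_C-B1_C\|^2=|C|^2\,\|X(c_a(t)-c_a(t_0))\|^2\le n^2\cdot2M\cdot L\kappa\gamma=\frac1{(48M)^2}.$$
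Thus Lemma 4.2, with $\beta=3M$, applies to the sets that cluster $a$ takes on in the window.

A partition in the window is determined by its large clusters. Record for each of them the positive integer $h_a=\lceil\kappa|C_a|\rceil$. These integers sum to at most $2M$, so there are at most $4^M$ possible records. For a fixed record, Lemma 4.2 with $p=\min\{1,h_a/M\}$ allows at most $\prod_ae^{108Mh_a}\le e^{216M^2}$ partitions. The total is at most $4^Me^{216M^2}\le L$. But the window contains $L+1$ distinct partitions, and this contradiction proves the claim.

There are therefore at most $M+2M/\gamma$ windows, which gives $T=O(nM^5L^2)=n\cdot2^{O(M^2)}$. □

## 5 Further Work

For $C/n\le\delta\le1/\sqrt n$, our two exponents differ by the factor $\lambda(\delta n)$, and we have not determined which is closer to the truth. The loss occurs only in Lemma 3.4. A version of that lemma with inner products $O(1/\sqrt N)$ would remove it, while a sharper count in Lemma 4.2 would lower the upper bound.

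Proposition 3.6 succeeds with constant probability. It would be interesting to make this probability tend to $1$ without increasing the spread.

Finally, our upper bound relies on the pull of a point on its own mean. In the $\ell_1$ variant of the method, centers are coordinatewise medians, which a single point need not move at all. We do not know whether almost equal distances limit the running time there.

## A Network trace for Lemma 3.5

We first build the network without the registers $Z_j^p$ and trace one move. We then attach the registers.

**Weights.** Let $R$ be the total number of bits. Add spins $g_j,g_j'$ for $0\le j\le J$. Order the spins with these first, followed by $u_1,v_1,w_1,u_2,v_2,w_2,\dots$. Begin with the polynomial
$$4R\sum_j\Big[g_j\big(\ell_j(w)+\tfrac12\big)+g_j'\big(\ell_j(w)-\tfrac12\big)\Big]+\sum_iu_i\Big(g_{j(i)}-g'_{j(i)}-\tfrac12-\sum_{l\in P_i}(1-w_l)\Big).$$

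We add further terms one at a time. Each new constant $A_i$ or $D_x$ is chosen to be at least $100$ times every earlier constant, and at least $100$ times the absolute value of every field that the terms so far produce in any state.

First add $\frac12D_xx^2$ for each spin $x$ of the form $g_j$ or $g_j'$, in order. Then, for $i=1,\dots,R$, add:

1. the *reset term* $-2(v_i-w_i)\sum_xD_xx$, where $x$ ranges over the spins before $u_i$;
2. the term $A_i\big(v_i(u_i-\frac12)+w_i(v_i-\frac12)\big)$;
3. the terms $\frac12D_xx^2$ for $x=u_i,v_i,w_i$, in order.

If $x$ precedes $x'$ by $l$ places, then $|W_{xx'}|\le3D_x$ and $D_{x'}\ge100^lD_x$. When $W$ is scaled symmetrically to have unit diagonal, the off-diagonal entries of any row therefore have absolute values summing to at most $2\sum_{l\ge1}3\cdot10^{-l}<1$. So $W$ is positive definite.

**Update rules.** Consider a state with $u_i\ge v_i\ge w_i$ for all $i$. Say bit $i$ is *firing* if $v_i=1$ and $w_i=0$. After the diagonal term of a spin $x$ is added, the only further terms involving $x$ are reset terms of later bits. Each contributes $-2D_x$ to the field on $x$ if its bit is firing, and $0$ otherwise.

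Consequently, a spin that precedes $u_i$ for some firing bit $i$ is off in the next state. Every other spin obeys the following rules.

* A spin that is on stays on, because of its diagonal term.
* If $v_i$ is off, it turns on exactly when $u_i=1$. If $w_i$ is off, it turns on exactly when $v_i=1$. In both cases the contribution $\pm A_i/2$ decides the sign.
* If $u_i$ is off, its field is exactly $g_{j(i)}-g'_{j(i)}-\frac12-\sum_{l\in P_i}(1-w_l)$.
* If $g_j$ is off, it turns on exactly when $\ell_j(w)\ge0$. If $g_j'$ is off, it turns on exactly when $\ell_j(w)\ge1$. Here the guard contributes at least $2R$ in absolute value, and the spins $u_i$ contribute at most $R$.

None of these fields is zero. Table 1 applies the rules to one move.

| Steps taken | $g_j$ | $g_j'$ | $u$ | $v$ | $w$ |
|---|---|---|---|---|---|
| 0 | $0$ | $0$ | $b$ | $b$ | $b$ |
| 1 | $[\ell_j(b)\ge0]$ | $[\ell_j(b)\ge1]$ | $b$ | $b$ | $b$ |
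| 2 | unchanged | unchanged | $b+\rho$ | $b$ | $b$ |
| 3 | unchanged | unchanged | $b+\rho$ | $b+\rho$ | $b$ |
| 4 | $0$ | $0$ | $b'$ | $b'$ | $b'$ |

*Table 1: A move of the counter from $b$ to $b'$. The vector $\rho$ marks the bits that are ready in $b$. In rows 1–3, $g_j-g_j'$ is the indicator of $\ell_j(b)=0$. In row 3 all ready bits are firing, and the highest one resets everything before it. Consecutive rows differ, since $g_0$ turns on and $\rho\ne0$.*

**Registers.** Given a run, a constant $\alpha>0$ and an affine function $f$ of the existing spins, we can add a spin $z$ through the term $\epsilon z(\frac\alpha2z+f)$. For small $\epsilon>0$, the finitely many fields along the run keep their signs. The matrix remains positive definite, since the new Schur complement is $\epsilon\alpha-O(\epsilon^2)$. The new spin follows the sign of $\alpha z+f$ without disturbing the others.

Fix $j\ge1$ and define
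$$U=\sum_{i\in B_j}(u_i-v_i),\qquad V=\sum_{i\in B_j}(v_i-w_i),\qquad F=g_j-g_j'-U-V,\qquad H=\sum_{i\text{ above }B_j}(v_i-w_i).$$
If $\ell_j(b)=0$, then in rows 0, 1, 2 and 3 of Table 1 the triple $(F,U,V)$ equals $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. Otherwise it is zero throughout. The integer $H$ is zero except in row 3, where it is positive exactly when a bit above $B_j$ is ready.

For a spin $z$ of $Z_j^p$, let $\xi$ be the $w$-spin holding the corresponding bit of $\zeta^p$. It is constant in rows 0–3. Attach $z$ with
$$\alpha z+f=\begin{cases}\frac14z+F+\xi-\frac32&\text{if }p=1,\\[2pt]\frac14z+U+\xi-\frac32&\text{if }p=2,\\[2pt]2z+V+\xi-\frac32-3F-3H&\text{if }p=3.\end{cases}$$
These expressions never vanish, and they have the following effects.

* If $\ell_j(b)=0$, then $Z_j^1$ holds $\zeta^1$ in row 2, and $Z_j^2$ holds $\zeta^2$ in row 3. At all other times these two registers are empty.
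* The register $Z_j^3$ keeps its contents, with two exceptions. If $\ell_j(b)=0$, it is emptied by step 2 and receives $\zeta^3$ in step 4. If a bit above $B_j$ is ready, step 4 leaves it empty regardless.

Finally, if $\ell_j(b)=0$, the restriction of $\rho$ to $B_j$ is $e$. The spins $I_j$ then hold $y^1$ and $y^2$ in rows 2 and 3, and they hold $y^3$ in row 4 unless a higher bit is ready. If $\ell_j(b)\ne0$, they are unchanged unless a higher bit is ready. A higher ready bit clears them in step 4. This is the behavior stated in the proof of Lemma 3.5. □
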